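# Fitted log-odds govern the size of Markov moves for the degree-corrected stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact conditional tests for the degree-corrected stochastic blockmodel sample from the simple graphs with given degrees and block edge counts. We ask whether the maximum likelihood estimate determines how large the moves of such a sampler must be. Suppose there are $k\ge3$ blocks of comparable size and the fitted log-odds are at most $M$ in absolute value. We prove that, for all large $n$, moves changing $O(M^{k(k-1)/2})$ dyads connect the fiber. The exponent is optimal for every $k\ge 3$: there are blockmodels with log-odds at most $M$ whose samples, with probability tending to one, have fibers that need moves of size at least a constant times $(M/\log M)^{k(k-1)/2}$.

*Keywords:* algebraic statistics; goodness-of-fit tests; Markov basis; maximum likelihood; stochastic blockmodels.

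## 1. Introduction

The degree-corrected blockmodel of Karrer and Newman (2011) is a standard description of networks that have both communities and uneven degrees. Karwa et al. (2024) test the fit of its exponential family version, the $\beta$-SBM, by the method of Diaconis and Sturmfels (1998). The observed network is compared with other members of its fiber, the set of graphs sharing its sufficient statistic. The test has two ingredients: the maximum likelihood estimate (MLE), which enters the chi-square statistic, and a set of moves connecting the fiber. Karwa et al. study these separately, through the model polytope and the toric ideal, and conjecture that quadratic and cubic moves suffice.

Almendra-Hernández et al. (2024) proved that quadratic moves suffice for multigraphs. The test, however, runs on simple graphs, and there they showed that the necessary move size grows with the number of blocks. Small moves are known to connect simple-graph fibers when there are two blocks (Erdős et al., 2017, Theorem 3.4) and when the blocks are the degree classes (Czabarka et al., 2015). The general guarantee is the square-free Graver basis (Hara and Takemura, 2010), whose moves grow with the number of nodes.

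In this paper we ask whether one ingredient of the test controls the other: *can a sufficient move size be read off the MLE?* We show that it can. The size is polynomial in the largest fitted log-odds, and the exact exponent is $\binom k2$, the number of identifiable block parameters. Existence of the MLE alone gives no bound, even for data generated by the model.

The closest question we know of concerns tables without cell bounds: do selected moves connect the fibers whose margins are positive, or interior to the marginal cone (Kahle et al., 2014)? For a single block, bounded fitted log-odds is the tameness condition that Barvinok and Hartigan (2013) use to count graphs.

**Outline of the paper.** §2 introduces the model and states the results. The upper bound is derived in §3 and the lower bound in §4, and §5 discusses their scope. Three supporting proofs are placed in the Appendix.

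## 2. The $\beta$-SBM and its simple-graph fibers

Graphs are simple, on $n$ nodes partitioned into blocks $B_1,\dots,B_k$, and $z(u)$ is the block of $u$. A *dyad* is a pair of distinct nodes. To *flip* a dyad is to change it from an edge to a non-edge or back. In the $\beta$-SBM dyads are independent, and
$$\log\frac{p_{uv}}{1-p_{uv}}=\theta_{uv}=\alpha_{z(u)z(v)}+\beta_u+\beta_v .\tag{1}$$
The sufficient statistic $T(g)$ lists the degrees and the *block counts*, that is, the numbers of edges between $B_i$ and $B_j$ for $i\le j$. We extend $T$ linearly to real arrays indexed by dyads. The fiber of $t$ is $\mathcal F_t=\{g:T(g)=t\}$.

The MLE exists exactly when $t$ is in the relative interior of the model polytope, and the fitted probabilities then satisfy $T(\hat p)=t$ (Barndorff-Nielsen, 2014). We also use the following immediate fact: if an array $c$ has the form (1) and $T(y)=T(y')$, then
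$$\sum_e c_e(y_e-y'_e)=0.\tag{2}$$

**Definition 2.1.** A *move* passes from one graph of $\mathcal F_t$ to another, and its *size* is the number of dyads flipped. Let $D(t)$ be the least $L$ such that moves of size at most $L$ connect $\mathcal F_t$. Let $M(t)=\max_{u\ne v}|\hat\theta_{uv}|$, with $M(t)=\infty$ if the MLE does not exist.

Throughout, $k\ge3$ and $\kappa=\binom k2$.

**Theorem 2.2.** *For every $\gamma>0$ there is $C=C(k,\gamma)$ with the following property. If $M\ge1$, $n\ge e^{CM}$, every block has at least $\gamma n$ nodes and $M(t)\le M$, then*
$$D(t)\le CM^{\kappa}.$$

**Theorem 2.3.** *There is $c=c(k)>0$ such that for every sufficiently large $M$ there is a $\beta$-SBM with the following properties. It has $k$ equal blocks, divided into finitely many classes of $s$ nodes each. Its parameters are constant on classes and independent of $s$. As $s\to\infty$, a sample $G$ satisfies, with probability tending to one,*
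$$M(T(G))\le M\qquad\text{and}\qquad D(T(G))\ge c\,(M/\log M)^{\kappa}.$$

Theorem 2.2 is deterministic and does not assume that the model fits. The next statement links it to the true parameters. For one block it is due to Chatterjee et al. (2011), and Appendix C gives a proof.

**Proposition 2.4.** *Let $G$ follow a $\beta$-SBM whose log-odds stay bounded as $n\to\infty$ and whose blocks have at least $\gamma n$ nodes. With probability tending to one, the MLE exists and $\max|\hat\theta_{uv}-\theta_{uv}|=o(1)$.*

## 3. Connecting a fiber: slicing and repairing

To go from $g$ towards $h$, we flip a nearly balanced part of $g\triangle h$ and then repair the small error in $T$. Repairing near-realizations is the idea behind the stability conditions of Jerrum and Sinclair (1990) and Amanatidis and Kleer (2019). Our task is to bound the cost of a repair in terms of $M$.

We adopt the hypotheses of Theorem 2.2. Implied constants depend only on $k$ and $\gamma$, and "for large $n$" means for $n\ge e^{CM}$. We write $p$ and $\beta$ for the fitted values and $d_u$ for the degrees prescribed by $t$. With $\rho=1/(1+e^M)$, we have $\rho\le p_{uv}\le1-\rho$.

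For $u,v$ in the same block and $w\neq u,v$,
$$|\beta_u-\beta_v|\le2M,\qquad \frac{p_{uw}}{p_{vw}}\le e^{|\beta_u-\beta_v|},\qquad\frac{1-p_{uw}}{1-p_{vw}}\le e^{|\beta_u-\beta_v|}.\tag{3}$$
Order each block by $\beta$, breaking ties arbitrarily. Since $d_u-d_v=\sum_{w\ne u,v}(p_{uw}-p_{vw})$, the degrees are nondecreasing in this order. An *upper set* consists of a node and all nodes above it in its block.

### 3.1 Two elementary operations

The first operation is the classical majorization argument for degree sequences.

**Lemma 3.1.** *Suppose a graph has degrees $d+\varepsilon$, where $\varepsilon$ has zero sum on every block and nonnegative sum on every upper set. Then $\|\varepsilon\|_1$ flips restore the degrees $d$ without changing the block counts. Each flipped dyad has an endpoint where $\varepsilon\ne0$.*

*Proof.* In a block where $\varepsilon\neq0$, let $u$ be the highest node with $\varepsilon_u\ne0$ and $v$ the highest with $\varepsilon_v<0$. Then $\varepsilon_u>0$ and $u$ is above $v$, so the degree of $u$ exceeds that of $v$ by at least two. Hence some $w\ne u,v$ is adjacent to $u$ and not to $v$. Replacing $uw$ by $vw$ preserves the hypotheses and lowers $\|\varepsilon\|_1$ by two. ∎

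**Lemma 3.2.** *If $g,h\in\mathcal F_t$ and $0<L\le|g\triangle h|$, then flipping some $L+O(1)$ dyads of $g\triangle h$ turns $g$ into a graph $g'$ with $\|T(g')-t\|_1=O(1)$.*

*Proof.* Since $g$ and $h$ have the same degrees, $g\triangle h$ splits into closed trails that alternate between edges and non-edges of $g$. List the dyads trail by trail, as consecutive unit intervals. For each pair of blocks, consider Lebesgue measure on its listed edges, and likewise on its listed non-edges.

Stromquist and Woodall (1985) proved that, for $r$ finite nonatomic measures on an interval and $\lambda\in[0,1]$, some union of at most $r$ subintervals carries the fraction $\lambda$ of each measure. Apply this with $r=k(k+1)$ and $\lambda=L/|g\triangle h|$, and round the endpoints to integers.

The chosen flips number $L+O(1)$ and change the block counts by $O(1)$. Each subinterval consists of whole trails and at most two partial ones, so it changes the degrees by at most $4$ in $\ell^1$. ∎

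### 3.2 A coarse description of the available flips

Fix $g\in\mathcal F_t$. Because $g$ and $p$ have the same degrees, we may define
$$A_u=\sum_w g_{uw}(1-p_{uw})=\sum_w(1-g_{uw})p_{uw},\qquad \rho^2(n-1)\le A_u\le n .$$
Write $A(I)=\sum_{u\in I}A_u$, and call $\ell(u)=\lfloor\beta_u\rfloor$ the *level* of $u$. In each block, the highest $q=\lfloor\gamma\rho n/50\rfloor$ nodes are *top* nodes, the lowest $q$ are *bottom* nodes, and the others are *middle* nodes.

**Lemma 3.3.** *The middle nodes of each block can be divided into $O(M)$ intervals, called cells, such that each cell $I$ has a single level $\ell(I)$ and*
$$A(I)\le\frac1{300}\sum_u e^{-3|\ell(u)-\ell(I)|}A_u .\tag{4}$$
*This holds both when the sum is over the nodes of the block below $I$ and when it is over those above $I$.*

*Proof.* Let $F(I)$ be the sum over the nodes below $I$. It is at most $n^2$, and the bottom nodes make it at least $e^{-O(M)}n^2$. Going upward, take maximal intervals of constant level with $A(I)\le F(I)/300$. Single nodes qualify for large $n$.

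Let $I'$ follow $I$. If their levels agree, maximality gives $A(I)\ge F(I)/300-n$, so $F(I')\ge(1+1/600)F(I)$. Otherwise $F(I')\ge e^{-3(\ell(I')-\ell(I))}F(I)$. The levels span at most $2M+1$, so there are $O(M)$ intervals.

Repeat the construction going downward and take the common refinement. Inequality (4) passes to subintervals. ∎

A *cut* is an upper or lower boundary of a cell, and there are $N=O(M)$ cuts. For a middle node $u$, let $u^+$ and $u^-$ be the cuts just above and below its cell. For a top node both symbols denote the highest cut of its block, and for a bottom node both denote the lowest.

Take unit vectors $e_y$ indexed by cuts and $f_{ij}=f_{ji}$ indexed by pairs of blocks. Define three kinds of *columns*:

1. $e_{u^-}+e_{v^-}+f_{z(u)z(v)}$, for a non-edge $uv$ of $g$ with no bottom endpoint;
2. $-(e_{u^+}+e_{v^+}+f_{z(u)z(v)})$, for an edge $uv$ of $g$ with no top endpoint;
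3. $e_{y'}-e_y$, for a cut $y'$ below a cut $y$ of the same block.

Discard each column of the first two kinds that arises from fewer than $n^{3/2}$ dyads. We write vectors as $(\zeta,\nu)$, with *cut part* $\zeta$ and *count part* $\nu$. All columns lie in
$$\mathcal V=\Big\{(\zeta,\nu):\ \sum_{y\text{ in block }i}\zeta_y=\nu_{ii}+\sum_j\nu_{ij}\ \text{ for every }i\Big\}.$$
The space $\Lambda=\{\nu:(0,\nu)\in\mathcal V\}$ has dimension $\kappa$.

Replacing nodes by cuts loses information, always in the direction that Lemma 3.1 can correct. The key fact, proved in Appendix A, is that no direction of motion is lost.

**Proposition 3.4.** *Every vector of $\mathcal V$ is a nonnegative combination of columns.*

A *recipe* is a sum of columns with repetitions allowed, and its *length* is the number of terms. To *execute* it, flip a different dyad for each term of the first two kinds, chosen among the dyads that give rise to that column. All lengths below are polynomial in $M$. For large $n$, the dyads can therefore avoid any given set of polynomially many nodes, including all nodes touched earlier.

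**Lemma 3.5.** *Executing a recipe with sum $(\zeta,\nu)$ changes the block counts by $\nu$. The total degree of an upper set $U$ changes by at least $\sum_{y\in U^*}\zeta_y$, where $U^*$ is the set of cuts of the block above the lowest node of $U$.*

*Proof.* The first claim is clear. If $u$ is not a bottom node and $u^-\in U^*$, then $u\in U$. If $u\in U$ is not a top node, then $u^+\in U^*$. Columns of the third kind have nonpositive sum on $U^*$. ∎

Let $\zeta_0$ equal $1$ at the highest cut of each block, $-1$ at the lowest, and $0$ elsewhere.

**Lemma 3.6.** *Let $\omega\in\Lambda$ be a nonzero integer vector with $\|\omega\|_1\le10$. There are recipes with the following sums, where in each case $a\ge1$ and $b$ are integers:*

- *(a) $(0,\nu)$ with $\nu\ne0$, of length $O(M)$;*
- *(b) $(a\zeta_0,0)$, of length $O(M^{\kappa+1})$;*
- *(c) $(0,-a\omega)$, of length $O(M^\kappa)$;*
- *(d) $(a\zeta_0,b\omega)$, of length $O(M^\kappa)$.*

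*In (c) and (d), $a$ and $|b|$ are $O(M^\kappa)$.*

*Proof.* Form a digraph on the $2N$ vectors $\pm e_y$. A column with cut part $s+s'$ gives the arcs $-s\to s'$ and $-s'\to s$. A nonnegative combination of columns with zero cut part defines a circulation, which decomposes into simple cycles. Each simple cycle is a recipe of length at most $2N$ with zero cut part. By Proposition 3.4, the count parts of these cycles positively span $\Lambda$. This gives (a).

For each block, Proposition 3.4 also puts the column $e_{\rm lowest}-e_{\rm highest}$ in a circulation, and hence in a simple cycle. Delete that arc, and add the resulting paths over all blocks. This gives a recipe of length $O(N)$ with sum $(\zeta_0,\nu_0)$, where $\nu_0\in\Lambda$.

For (b), Carathéodory's theorem gives $-\nu_0=\sum\lambda_r\nu_r$, where $\lambda_r\ge0$ and the $\nu_r$ are linearly independent count parts of cycles. There are at most $\kappa$ of them, and each has integer entries of size $O(N)$. Let $a$ be the absolute value of a nonzero maximal minor of $(\nu_r)$. By Cramer's rule, $a$ and the $a\lambda_r$ are integers of size $O(N^\kappa)$. Take $a$ copies of the paths and $a\lambda_r$ copies of cycle $r$.

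For (c), represent $-\omega$ in the same way. Each $a\lambda_r$ is now a minor having $\omega$ as a column, so it is $O(N^{\kappa-1})$.

For (d), apply Carathéodory's theorem in $\Lambda/\mathbb R\omega$. This gives $-\nu_0=\sum\lambda_r\nu_r+\mu\omega$ with $\lambda_r\geq 0$, where $\omega$ and the $\nu_r$ are independent. Let $a$ be the absolute value of a nonzero maximal minor of these vectors. Then $a$ and the $a\lambda_r$ are integers of size $O(N^{\kappa-1})$, and $b=-a\mu$ is an integer of size $O(N^\kappa)$. ∎

### 3.3 A distance-reducing move

Let $K$ be a large constant. A *pump* is a set of flips that preserves the block counts, lowers the total degree of no upper set, and raises it by at least $K$ on each upper set whose lowest node is a middle node. By Lemma 3.5, executing $K$ copies of recipe (b) gives a pump.

> **Algorithm 1.** *Input:* $g,h\in\mathcal F_t$ and $L\le|g\triangle h|$.
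>
> 1. Flip $L+O(1)$ dyads of $g\triangle h$, as in Lemma 3.2.
> 2. For each missing unit of degree at a top node, add an edge from it to a non-bottom node. For each excess unit at a bottom node, delete an edge from it to a non-top node.
> 3. Correct the block counts, adding only edges without bottom endpoints and deleting only edges without top endpoints.
> 4. Apply a pump.
> 5. Restore the degrees by Lemma 3.1.

Steps 2 and 3 take $O(1)$ flips, and these flips are available. Indeed, up to $O(1)$ dyads, edges and non-edges each make up a fraction at least $\rho$ of the dyads at any node and in any pair of blocks. The restrictions exclude a fraction at most $\rho/25$.

After Step 3 the degree error has zero block sums and $\ell^1$ norm $O(1)$; we choose $K$ to exceed this norm. The error is nonnegative on top nodes and nonpositive on bottom nodes. Its sum on an upper set is therefore nonnegative unless the lowest node is a middle node, and in that case it is at least $-K$. Thus Lemma 3.1 applies after Step 4.

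If the pump has at most $P$ flips, Steps 2–5 take $O(P)$ flips. For $L$ a large enough multiple of $P$, the algorithm is then a move of size $O(P)$ that strictly reduces the distance to $h$. When $|g\triangle h|<L$, we move to $h$ directly.

*Proof of Theorem 2.2.* Run Algorithm 1 with the pump from (b), recomputing the columns after each move. This shows that moves of size $B=O(M^{\kappa+1})$ connect the fiber. It remains to join two graphs $g,h\in\mathcal F_t$ with $|g\triangle h|\le B$ by moves of size $O(M^\kappa)$. Fix the columns of $g$.

We first modify $g$ and $h$ by identical moves outside $g\triangle h$, so as to make a cheaper pump available. Let $R$ initially be the set of endpoints of $g\triangle h$, and call a dyad *free* if it has an endpoint outside $R$. A *gadget* is a closed alternating trail of length at most $10$ whose flip changes the block counts. This change, a nonzero element of $\Lambda$, is its *vector*.

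*Making one gadget.* Execute recipe (a) on nodes outside $R$ and apply Lemma 3.1. The result has the right degrees and different block counts, and it differs from the current graph in $O(M)$ free dyads. Hence the current graph, which we leave unchanged, has a closed alternating trail $u_0u_1\cdots u_{2r-1}u_0$ of free dyads, with $r=O(M)$, whose flip changes the block counts.

If $r\ge6$, we shorten this trail. If a node repeats at even distance, the trail splits into two closed alternating trails, and we keep one that changes the block counts.

Otherwise, relabel so that $u_0\notin R$. The node $u_0$ has at most four neighbours along the trail, and the $r$ nodes in odd positions are distinct. So for some odd $j$, the pair $u_0u_j$ is a dyad not on the trail. This free chord closes one of the two parts of the trail into a shorter alternating trail $C_1$. After $C_1$ is flipped, it closes the other part into a shorter alternating trail $C_2$. If $C_1$ changes the block counts, keep $C_1$. If not, flip $C_1$, which is a move of size $O(M)$, and keep $C_2$.

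This process ends with a gadget of free dyads.

*Making many gadgets.* Add all touched nodes, including those of the gadget, to $R$ and repeat. Earlier gadgets are unaffected. There are $O(1)$ possible vectors, so we can collect any prescribed polynomial number of dyad-disjoint gadgets with a common vector $\omega$.

*Reversing gadgets.* Flip $a$ of these gadgets, execute recipe (c) on nodes outside $R$, and apply Lemma 3.1. Together these flips form a move of size $O(M^\kappa)$. It creates $a\ge1$ gadgets with vector $-\omega$ and does not affect the others or $g\triangle h$. Enlarge $R$ and repeat, until there are $J$ disjoint gadgets with vector $\omega$ and $J$ with vector $-\omega$, where $J$ is a large multiple of $BM^\kappa$.

*Joining the graphs.* The modified graphs are still within distance $B$. Executing $K$ copies of recipe (d), and cancelling the count part $Kb\omega$ with $K|b|$ gadgets, gives a pump of size $O(M^\kappa)$. With this pump, Algorithm 1 joins the two graphs in at most $B$ moves of size $O(M^\kappa)$. These moves touch $O(BM^\kappa)$ gadgets in total, so the supply does not run out. ∎

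## 4. Blockmodels whose typical fibers need large moves

We construct log-odds that are either very close to zero or bounded away from it. By (2), a flip of the second kind may then have to be balanced by very many flips of the first kind. Encoding linear relations in a fiber is in the spirit of De Loera and Onn (2006). Here the encoding must also survive the fluctuations of a random sample. In this section, implied constants depend only on $k$.

The geometric input is proved in Appendix B.

**Lemma 4.1.** *For every large integer $m$ there are positive numbers $x_1,\dots,x_\kappa=O(1)$ and a set $\Xi=-\Xi$ of $O(m)$ real numbers of size $O(m)$, containing $0$, with the following properties.*

1. *For $\xi,\xi'\in\Xi$ and $x\in\{0,x_1,\dots,x_\kappa\}$, the number $|\xi'-\xi-x|$ is either at most $m^{-\kappa}$ or at least $1/2$.*
2. *Link $\xi$ to $\xi'$ with label $h$ when $|\xi'-\xi-x_h|\le m^{-\kappa}$. The resulting graph is connected. For each $h$ it has a closed walk of length $O(m^\kappa)$ that, counting with orientation, uses label $h$ once and every other label zero times.*

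*Proof of Theorem 2.3.* Reindex $x_1,\dots,x_\kappa$ as $x_{ij}=x_{ji}$ for $1\le i\le j\le k-1$, and set $x_{ik}=x_{ki}=0$ for all $i$. For each $i\le k$ and $\xi\in\Xi$, put a class $(i,\xi)$ of $s$ nodes in block $i$. To a pair of classes $(i,\xi),(j,\xi')$, possibly equal, and to its dyads, assign the cost
$$c=\xi+\xi'-x_{ij}.$$
Call the pair *soft* if $|c|\le m^{-\kappa}$ and *hard* otherwise, so that hard pairs have $|c|\ge1/2$. The model has log-odds $\theta=(2\kappa+8)(\log m)\,c$. These have the form (1) and size $O(m\log m)$.

Call a graph *frozen* if a hard dyad is an edge exactly when its cost is positive. Starting from a frozen graph, each hard flip lowers $\sum_e c_eg_e$ by at least $1/2$, and each soft flip raises it by at most $m^{-\kappa}$. By (2), every move from a frozen graph to a non-frozen one has size at least $m^\kappa/2$. The sample $G$ is not frozen with probability tending to one. We show that its fiber nevertheless contains a frozen graph.

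*The soft pairs generate all pairs.* For classes $\tau,\tau'$ in blocks $i,j$, put $\mathbf a_{\tau\tau'}=e_\tau+e_{\tau'}+f_{ij}$, with unit vectors now indexed by classes. We claim that each $\mathbf a_{\tau\tau'}$ is a signed sum of $O(m^{\kappa+1})$ such vectors belonging to soft pairs.

Consider an arbitrary linear functional, with values $\alpha'_{ij}+\beta'_\tau+\beta'_{\tau'}$ on these vectors. Shifting $\beta'$ by a constant on each block, we may assume $\alpha'_{ik}=0$ for all $i$ without changing these values. Put $\phi(\xi)=\beta'_{(k,\xi)}$, and write $\equiv$ for equality up to a signed sum of values on soft pairs.

The pairs $(i,\xi),(k,-\xi)$ are soft. Hence
$$\beta'_{(i,\xi)}\equiv-\phi(-\xi)\equiv\phi(\xi),\qquad 2\phi(0)\equiv0 .$$
A link from $\xi$ to $\xi'$ with label $ij$ makes $(i,-\xi),(j,\xi')$ soft, so $\phi(\xi')-\phi(\xi)\equiv-\alpha'_{ij}$. Each of these relations uses $O(1)$ terms.

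Summing along the closed walks of Lemma 4.1 gives $\alpha'_{ij}\equiv0$, with $O(m^\kappa)$ terms. Connectedness then gives $\phi(\xi)\equiv\phi(0)$, with $O(m^{\kappa+1})$ terms. So the value on any pair is $\equiv2\phi(0)\equiv0$. The coefficients do not depend on the functional, and the claim follows.

*Edge counts between classes.* Fix a large $m$. With probability tending to one as $s\to\infty$, the following hold:

- each hard pair has edge count within $2m^{-\kappa-4}s^2$ of its frozen value;
- each soft pair has density in $[0.49,0.51]$;
- each degree is within $o(s)$ of the average degree of its class.

Reset the $O(m^2)$ hard counts to their frozen values. By the claim, we can compensate with integer changes of $O(s^2/m)$ in each soft count, preserving the block counts and the total degree of every class. The new soft densities lie in $[0.48,0.52]$.

*Individual degrees.* For each class, form a table with a row for each of its nodes and a column for each class with which it forms a soft pair; there is at least one such class. The required sum of a row is the degree in $G$ minus the frozen hard degree. The required sum of a column is the new edge count, doubled for the class itself.

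A real table with these sums is obtained by spreading each column sum evenly over the rows, and each node's deviation from the class average evenly over the columns. By integrality of network flows, its entries can be rounded up or down without changing the sums. All entries then lie in $[0.45s,0.55s]$.

Two sequences of length $s$ in this range with equal sums satisfy the Gale–Ryser conditions. One such sequence with even sum satisfies the Erdős–Gallai conditions for large $s$. Realizing each soft pair separately gives a frozen graph in $\mathcal F_{T(G)}$.

Thus $D(T(G))\ge m^\kappa/2$ with probability tending to one. Choose $m$ of order $M/\log M$ so that $|\theta_{uv}|\le M-1$, and apply Proposition 2.4. ∎

## 5. Discussion

For blocks of comparable size and large $n$, the worst-case move size among fibers with fitted log-odds at most $M$ is $M^{\binom k2+o(1)}$. Two blocks never need more than eight dyads per move (Erdős et al., 2017), whereas three blocks can need $M^{3+o(1)}$. In the latent-block test of Karwa et al. (2024), the upper bound can be applied to each sampled block assignment that meets its hypotheses, using the MLE already computed for the chi-square statistic.

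The results concern irreducibility only. We do not bound mixing times, and we do not claim that the frozen graphs carry enough mass to change a $p$-value. The constants are not optimized. Two problems remain open here: closing the factor $(\log M)^\kappa$ between the bounds, and treating $n<e^{CM}$, which includes very sparse networks.

## Appendix A. Proof of Proposition 3.4

Suppose the proposition fails. Then some linear functional is nonpositive on all columns and does not vanish on $\mathcal V$. Denote its coefficients by $b(y)$ for cuts and $a_{ij}$ for pairs of blocks. The columns of the third kind show that $b$ is nondecreasing in each block. Put
$$c^\pm_{uv}=a_{z(u)z(v)}+b(u^\pm)+b(v^\pm),\qquad\Delta_u=b(u^+)-b(u^-)\ge0 .$$
The number $\Delta_u$ has a common value $\Delta_I$ on each cell $I$, and it vanishes on top and bottom nodes.

Let $s_e=c_e^+$ on edges and $s_e=-c^-_e$ on non-edges. Then $s_e\ge0$ whenever $e$ gives rise to a retained column. Let $\pi_e=|g_e-p_e|\in[\rho,1]$, write $(s)_-=\max(-s,0)$, and define
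$$X=\sum_IA(I)\Delta_I,\quad E=\sum_e\pi_e|s_e|,\quad V=\sum_e(s_e)_-,\quad Z=\sum_e(|c_e^+|+|c_e^-|).$$
We show that $X>0$ and then that $X<X$.

**Step 1: dyads without a column contribute little.** Let $c^*$ be the maximum of $|a_{ij}+b(y)+b(y')|$ over cuts $y,y'$ of blocks $i,j$. If $c^*=0$, the functional would vanish on $\mathcal V$. So $c^*>0$. The maximum is attained at two highest or two lowest cuts, which gives $Z\ge\binom q2c^*$.

Discarded columns contribute $O(N^2n^{3/2}c^*)$ to $V$. For a top node $u$, monotonicity gives $(c^+_{uw})_-\le|c^+_{u'w}|$ for every $u'\neq w$ in its block. The same holds for the positive part of $c^-_{uw}$ at a bottom node. Averaging over $u'$ shows that edges at top nodes and non-edges at bottom nodes contribute at most $2qZ/(\gamma n-1)$. Hence $V\le\rho Z/20$ for large $n$.

By (2), $\sum_e(g_e-p_e)c^-_e=0$. Since $c^+_{uv}-c^-_{uv}=\Delta_u+\Delta_v$, this says that $\sum_e\pi_es_e=X$. Therefore $E\le X+2V$. Also $\sum_w\pi_{uw}=2A_u$, so
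$$\rho Z\le\sum_{uv}\pi_{uv}\,(2|s_{uv}|+\Delta_u+\Delta_v)=2E+2X .$$
These inequalities give $X>0$, $E\le3X/2$ and $V\le X/4$. Define
$$E_u=\sum_w\big(\pi_{uw}|s_{uw}|+(s_{uw})_-\big),\qquad H_u=\sum_w\pi_{uw}(|s_{uw}|+\Delta_w).$$
Then
$$\sum_u(E_u+H_u)=4E+2V+2X\le9X.\tag{5}$$

**Step 2: comparing two nodes.** For $u,v$ in one block, let $\Delta(u,v)$ be the sum of $\Delta_I$ over the cells strictly between them. We claim that
$$A_u\,\Delta(u,v)\le2\big(e^{|\beta_u-\beta_v|}E_v+H_u\big).\tag{6}$$
We may assume that some cell lies between $u$ and $v$.

Suppose $u$ is below $v$, so that $\Delta(u,v)=b(v^-)-b(u^+)$. Let $uw$ be an edge with $w\ne v$.

- If $vw$ is an edge, then $\Delta(u,v)\le c^+_{vw}-c^+_{uw}\le|s_{vw}|+|s_{uw}|$. Moreover $\pi_{uw}\le e^{|\beta_u-\beta_v|}\pi_{vw}$, by (3).
- If $vw$ is a non-edge, then $\Delta(u,v)=c^-_{vw}+\Delta_w-c^+_{uw}\le(s_{vw})_-+\Delta_w+|s_{uw}|$.

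Multiply by $\pi_{uw}$ and sum over $w$. The weights add up to at least $A_u-1\ge A_u/2$, which gives (6).

If $u$ is above $v$, sum instead over the non-edges $uw$. When $vw$ is a non-edge, use $\Delta(u,v)\le c^-_{uw}-c^-_{vw}$ and (3). When it is an edge, use $\Delta(u,v)=c^-_{uw}+\Delta_w-c^+_{vw}$. The same two bounds result.

**Step 3: summing over cells.** For a cell $I$ of level $j$, let $v_I$ minimize $e^{|\ell(v)-j|}E_v$ among the nodes of its block outside $I$, with ties broken by a fixed order. For a given block and level, $v_I$ takes at most two values, since it is the unrestricted minimizer unless that node lies in $I$.

Let $S_I$ be the set of nodes of the block on the opposite side of $I$ from $v_I$. For $u\in S_I$, the cell $I$ lies strictly between $u$ and $v_I$, and minimality gives
$$e^{|\beta_u-\beta_{v_I}|}E_{v_I}\le e^{1+|\ell(u)-j|}\,e^{|\ell(v_I)-j|}E_{v_I}\le e^{1+2|\ell(u)-j|}E_u .$$
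Applying (6) once for each value of $v_I$, we obtain
$$A_u\sum_{I:\ \ell(I)=j,\ u\in S_I}\Delta_I\le4e^{1+2|\ell(u)-j|}(E_u+H_u).$$
Finally, use (4) on the side $S_I$, followed by (5):
$$X\le\frac1{300}\sum_I\Delta_I\sum_{u\in S_I}e^{-3|\ell(u)-\ell(I)|}A_u\le\frac{4e}{300}\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)\,9X<X .$$
This is the required contradiction. ∎

## Appendix B. Proof of Lemma 4.1

**Integer steps.** Put $y_h=10\kappa+h-1$ for $h<\kappa$, and $y_\kappa=2ry_1$, where $r\ge10$ is a constant chosen below. Since $\kappa\ge3$, the numbers $y_1,\dots,y_{\kappa-1}$ have greatest common divisor one. So $\mathbb Z^{\kappa-1}\times\{0\}$ has a basis $v_0,\dots,v_{\kappa-2}$ with $y\cdot v_0=1$ and $y\cdot v_i=0$ for $i\ge1$. Adjoining $v_{\kappa-1}=2re_1-e_\kappa$ gives a basis of $\mathbb Z^\kappa$.

A *word* is a sequence of letters $\pm e_1,\dots,\pm e_{\kappa-1}$. For $i\le\kappa-2$, fix a word $w_i$ with sum $v_i$. Put
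$$w_{\kappa-1}=w_0^{5\kappa}\,e_1^{2r}\,w_0^{-5\kappa},$$
where powers denote repetition and the inverse of a word retraces it.

Read a word as a walk modulo $y_\kappa$, in which $\pm e_h$ is a step $\pm y_h$. Call a residue *safe* if it is at distance at least $3$ from $0$ and from all $\pm y_h$. For large $r$, every $w_i$ started at $ry_1=y_\kappa/2$ visits only safe residues. Indeed, during $e_1^{2r}$ the residues are congruent to $5\kappa$ modulo $y_1$, while $0$ and the $\pm y_h$ are within $\kappa$ of multiples of $y_1$. At all other times the distance from $y_\kappa/2$ is bounded independently of $r$. Fix such an $r$.

**Perturbed steps.** Let $\epsilon_i=(-1/m)^i$, and define $x\in\mathbb R^\kappa$ by $x\cdot v_i=\epsilon_i$ for $0\le i<\kappa$. Then $x=y+O(1/m)$. Consider the words
$$W_i=e_1^r\,w_i^m\,w_{i-1}\,(-e_1)^r\quad(1\le i<\kappa),\qquad W_\kappa=e_1^r\,w_{\kappa-1}\,{*}^m\,(-e_1)^r,$$
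where $*$ is a new letter. Turn each word into a path on the real line, starting at a multiple of $x_\kappa$. The letter $\pm e_h$ becomes a *short* step $\pm x_h$ followed by two *long* steps $x_\kappa$. The letter $*$ becomes one long step $x_\kappa+\epsilon_\kappa$. Since $m\epsilon_i+\epsilon_{i-1}=0$, every path ends at a multiple of $x_\kappa$.

Place the paths on the positive axis, in intervals at distance at least $2x_\kappa$ from each other and from $0$. Add a *backbone* $0,x_\kappa,2x_\kappa,\dots$ extending past all of them. Let $\Xi$ consist of these $O(m)$ points and their negatives.

**Property 1.** The property is clear for two backbone points and for points of different paths, including reflected ones.

Two distinct points of one path, separated by at most one long step, are at distance $x_h$, $x_\kappa$ or $x_\kappa\pm x_h$ with $h<\kappa$, up to an error of $m^{-\kappa}$. For large $m$, each of these numbers equals one of the steps or is more than $3/4$ away from $0$ and from all of them, and distinct steps differ by more than $3/4$. Points separated by $a\ge2$ long steps are separated by at most $a$ short ones, so their distance exceeds $3x_\kappa/2$.

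For a path point and a backbone point, consider the residue of the path point modulo $x_\kappa$. During the first and last $r$ letters it is exactly $jx_1$ with $0\le j\le r$, and the property holds. In between, each copy of a word $w_i$ starts within distance $1$ of $rx_1$, as does each letter $*$. The residue is therefore within $1+O(1/m)$ of a safe one. So it is at distance at least $1$ from $0$ and from all $\pm x_h$.

**Property 2.** Consecutive points of a path or of the backbone are linked, so the graph is connected. Closing path $i$ along the backbone gives a closed walk through $0$ of length $O(m)$. Its vector of oriented label counts is $mv_i+v_{i-1}$ for $i<\kappa$, and $v_{\kappa-1}$ for $i=\kappa$.

Solving successively for $v_{\kappa-1},\dots,v_0$ expresses each unit vector as an integer combination of these vectors, with coefficients $O(m^{\kappa-1})$. Concatenating the corresponding walks completes the proof. ∎

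## Appendix C. Proof of Proposition 2.4

Here $p$ denotes the true probabilities. By Hoeffding's inequality, with probability tending to one all degrees are within $o(n)$ of their means and all block counts are within $o(n^2)$ of theirs. We work on this event.

Let $\mu_{ij}$ be the average of $G-p$ over the dyads between $B_i$ and $B_j$, and put $r_u=\sum_v(G_{uv}-p_{uv}-\mu_{z(u)z(v)})$. The $r_u$ sum to zero on each block. So the array
$$y_{uv}=\mu_{z(u)z(v)}+\frac{r_u+r_v}{n-2}$$
satisfies $T(p+y)=T(G)$ and $\|y\|_\infty=o(1)$. All entries of $p+y$ lie in $(0,1)$, so the MLE exists.

Put $\delta=\hat\theta-\theta$. By (2), $\sum_e\delta_e(\hat p_e-p_e)=\sum_e\delta_ey_e$. Since $\theta$ is bounded, each term on the left is at least a constant times $|\delta_e|\min(|\delta_e|,1)$. Hence the average of $|\delta_e|$ is $o(1)$.

Write $\delta_{uv}=a_{z(u)z(v)}+b_u+b_v$, with $b$ summing to zero on each block. Averaging over pairs of blocks gives $a_{ij}=o(1)$. Averaging over rows then shows that the mean of $|b_u|$ is $o(1)$, so $b_v=o(1)$ for all but $o(n)$ nodes $v$.

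If some $|b_u|$ stayed bounded away from zero, the fitted degree of $u$ would differ from its expected degree by order $n$. But the fitted degree is the observed degree. Therefore $\max_u|b_u|=o(1)$. ∎

## References

Almendra-Hernández, F., De Loera, J. A. and Petrović, S. (2024). Irreducible Markov chains on spaces of graphs with fixed degree-color sequences. arXiv:2402.09568.

Amanatidis, G. and Kleer, P. (2019). Rapid mixing of the switch Markov chain for strongly stable degree sequences and 2-class joint degree matrices. *Proc. SODA*. arXiv:1803.01338.

Barndorff-Nielsen, O. (2014). *Information and Exponential Families in Statistical Theory.* Wiley.

Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures & Algorithms* 42.

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* 21.

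Czabarka, É., Dutle, A., Erdős, P. L. and Miklós, I. (2015). On realizations of a joint degree matrix. *Discrete Appl. Math.* 181.

De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* 41.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26.

Erdős, P. L., Hartke, S. G., van Iersel, L. and Miklós, I. (2017). Graph realizations constrained by skeleton graphs. *Electron. J. Combin.* 24. arXiv:1508.00542.

Hara, H. and Takemura, A. (2010). Connecting tables with zero-one entries by a subset of a Markov basis. *Contemp. Math.* 516. arXiv:0908.4461.

Jerrum, M. and Sinclair, A. (1990). Fast uniform generation of regular graphs. *Theoret. Comput. Sci.* 73.

Kahle, T., Rauh, J. and Sullivant, S. (2014). Positive margins and primary decomposition. *J. Commut. Algebra* 6.

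Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.

Karwa, V., Pati, D., Petrović, S., Solus, L., Alexeev, N., Raič, M., Wilburne, D., Williams, R. and Yan, B. (2024). Monte Carlo goodness-of-fit tests for degree corrected and related stochastic blockmodels. *J. R. Stat. Soc. B* 86. arXiv:1612.06040.

Stromquist, W. and Woodall, D. R. (1985). Sets on which several measures agree. *J. Math. Anal. Appl.* 108.
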